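# Critical Smoothness for Efficient Minimum Distance Estimation with a Model-Free Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regular, correctly specified parametric models on $[0,1]^d$ in which the true density is positive, and in which this density and its parameter derivative are continuous with Besov smoothness $\tau$ and $\varsigma$. We show that a model-free density estimator making the Fisher-metric minimum distance estimator efficient in all these models exists if and only if $\tau+\varsigma>d/2$. If the density estimator must also be sup-norm consistent with $L^2$-rate $n^{-\beta}$, $0\le\beta\le\tau/(2\tau+d)$, the exact condition is $(1-2\beta)(\tau+\varsigma)>d/2$. For such estimators and models bounded away from zero, the Hellinger distance requires exactly one further condition, $\tau>d/4$. Thus the condition $\tau>1/2$ in the minimum distance theorem of Nickl and Pötscher (2010) can be removed by changing the density estimator, whereas no sup-norm consistent, rate-optimal estimator allows their condition $\varsigma>1/2$ to be relaxed.

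## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $p_0=p(\theta_0)$ in a parametric family $\{p(\theta):\theta\in\Theta\}$. A minimum distance estimator of $\theta_0$ is obtained in two stages. One first computes a nonparametric estimator $\tilde p_n$ of $p_0$, the *auxiliary estimator*, without using the parametric family. One then minimizes a distance between $\tilde p_n$ and $p(\theta)$. Beran (1977) showed that the result can be asymptotically efficient. The separation of the two stages is useful in indirect inference, where $p(\theta)$ is accessible only through simulation.

Nickl and Pötscher (2010), henceforth NP, work on $[0,1]$ with the Fisher metric $\int(\tilde p_n-p(\theta))^2/\tilde p_n$ and a rate-optimal spline estimator $\tilde p_n$. They prove efficiency, with and without simulation, under two smoothness conditions. The densities must have Besov index $\tau>1/2$, and $\nabla_\theta p(\theta_0)$ must have Besov index $\varsigma>1/2$. They call the first condition "presumably critical", and they leave open whether their conditions are sharp.

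Analyzing the spline estimator alone cannot show how far the method reaches, since another auxiliary estimator might do better. We therefore ask when *any* auxiliary estimator gives efficiency in all regular models with indices $(\tau,\varsigma)$.

*For correctly specified models on $[0,1]^d$ satisfying Assumption P below, we prove that the conditions in the following table are necessary and sufficient.* The last column concerns models bounded away from zero and excludes the two Kullback–Leibler limits of the power divergence family.

| Requirement on $\tilde p_n$ | Fisher metric | Hellinger distance and other power divergences |
|---|---|---|
| none | $\tau+\varsigma>d/2$ | not determined here |
| sup-norm consistency | $\tau+\varsigma>d/2$ | the same, and $\tau>d/4$ |
| also $L^2$-rate $n^{-\beta}$, $0\le\beta\le\frac{\tau}{2\tau+d}$ | $(1-2\beta)(\tau+\varsigma)>d/2$ | the same, and $\tau>d/4$ |
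| also the optimal $L^2$-rate | $\varsigma>d/2$ | the same, and $\tau>d/4$ |

For rate-optimal procedures, the critical assumption in NP is therefore the one on $\varsigma$. With a suitable auxiliary estimator, $\tau$ can be arbitrarily small. The Fisher metric, which NP introduce as a simpler substitute for the Hellinger distance, is the only divergence considered here with this property.

The reason for the lower bound in the first row is as follows. The gradient of the objective function at $\theta_0$ is proportional to $\int p_0\nabla_\theta p(\theta_0)/\tilde p_n$. If $p_0$ and $\nabla_\theta p(\theta_0)$ oscillate together on a scale finer than the spacing of the data, their product contributes a positive bias. Since the weight $1/\tilde p_n$ is positive, it can cancel this bias only by favoring the troughs of $p_0$. But the absence of observations from a small cell is very weak evidence for a trough.

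We express this as a one-sided bound on a posterior mean. To pass from means to probabilities without any control on $\tilde p_n$, we observe that the posterior is log-concave and that the gradient is essentially a quadratic polynomial in the unknown coefficients. The inequality of Carbery and Wright (2001) then applies. For the upper bound we estimate a weighted projection of $1/p_0$, or of the power of $p_0$ appropriate to the divergence, and remove the bias to high order.

We now turn to earlier work. Gach and Pötscher (2011) obtain efficiency with nonparametric maximum likelihood estimators over Sobolev balls of order larger than $1/2$. Tamura and Boos (1986) found that multivariate kernel estimators can cause a bias larger than $n^{-1/2}$; see Hooker (2016) for later developments. These results concern particular auxiliary estimators. We know of no earlier lower bound for minimum distance estimation that covers all of them.

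The closest negative result is that of Bickel and Ritov (2003), who show that a rate-optimal density estimator cannot be plugged efficiently into all bounded linear functionals. Our trade-off in $\beta$ is in that spirit. The threshold $d/4$ is familiar from integral functionals (Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996)), and our proof of its necessity adapts the mixture argument used there. A condition of the form $\tau+\varsigma>d/2$ appears in Robins et al. (2009) for semiparametric functionals. In our counterexamples the model is a known regular parametric family, and the loss comes from the two-stage procedure. Combining widely separated scales into one fixed counterexample is an established device; see Ritov and Bickel (1990).

For bias reduction we use the sample-splitting Taylor estimator of Koltchinskii and Li (2023), which is related to the estimators of Liu et al. (2017). For the Fisher metric, the map to which we apply it is the least-squares density ratio fit of Kanamori, Hido and Sugiyama (2009).

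Section 2 fixes notation and Section 3 states the results. Section 4 constructs the auxiliary estimator. Section 5 proves the theorems, using a stochastic expansion established in Section 6 and posterior bounds established in Section 7. An appendix collects two facts about Besov spaces.

## 2 Preliminaries and Notation

Unless indicated otherwise, integrals are over $\Omega=[0,1]^d$ with respect to Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the essential supremum. The law of $X_1$ is $P$ and the empirical measure is $P_n$. The letters $c,C$ denote positive constants that may change from line to line.

For $s>0$ let $r=\lfloor s\rfloor+1$. Let $\Delta_z^rf(x)$ be the $r$-th difference of $f$ with step $z$, set to zero unless $x$ and $x+rz$ lie in $\Omega$. The space $\mathsf B_s$ consists of the *continuous* functions on $\Omega$ with
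$$\|f\|_{s,2}=\|f\|_2+\sup_{0<|z|<1}|z|^{-s}\|\Delta^r_zf\|_2<\infty .$$
For $d=1$ and $s>1/2$ this is the space used by NP. We denote by $\mathcal D_\tau$ the set of strictly positive probability densities in $\mathsf B_\tau$.

Fix $a\in\mathbb R\setminus\{0,1\}$. The power divergence (Cressie and Read (1984)) between two densities is
$$\chi_a(f,g)=\frac{1}{a(a-1)}\Big(\int f^ag^{1-a}-1\Big).$$
The case $a=-1$ is the Fisher metric $\frac12\int(f-g)^2/f$. The case $a=1/2$ is the squared Hellinger distance $2\int(\sqrt f-\sqrt g)^2$. Throughout we put
$$F(t)=t^{-a}.$$
This function is linear if $a=-1$. Otherwise $F''$ has no zero on $(0,\infty)$.

## 3 Main Results

Let $X_1,\dots,X_n$ be i.i.d. with density $p_0$, and let $\tau,\varsigma>0$.

**Assumption P$(\tau,\varsigma)$:**

**(i)** $\Theta\subset\mathbb R^b$ is compact, $p_0=p(\theta_0)$, and $p(\theta)=p_0$ a.e. only for $\theta=\theta_0$. The densities $p(\theta,x)$ are continuous in $\theta$ for every $x$ and are uniformly bounded. If $a\ne-1$, they are also uniformly bounded away from zero.

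**(ii)** $p_0\in\mathcal D_\tau$.

**(iii)** On an open ball $B(\theta_0)\subset\Theta$ around $\theta_0$, the map $\theta\mapsto p(\theta,x)$ is twice continuously differentiable for every $x$. The suprema over this ball of $\|\nabla_\theta p\|^2$ and $\|\nabla^2_\theta p\|$ are integrable. The information matrix $\Psi=\int\nabla_\theta p(\theta_0)\nabla_\theta p(\theta_0)'/p_0$ is positive definite.

**(iv)** The components of $\nabla_\theta p(\theta_0)$ belong to $\mathsf B_\varsigma$.

For $d=1$, $a=-1$ and $\tau,\varsigma>1/2$, this is implied by Assumption P1 of NP.

An *auxiliary estimator* is a sequence of jointly measurable functions $\tilde p_n(x;X_1,\dots,X_n)$ such that $\tilde p_n$ is always a strictly positive probability density with $\int\tilde p_n^a<\infty$. It may depend on $d,a,\tau,\varsigma$, but not on the parametric model. We say that it has *rate* $\beta\ge0$ if, for every $p_0\in\mathcal D_\tau$,
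$$\|\tilde p_n-p_0\|_\infty=o_p(1)\qquad\text{and}\qquad\|\tilde p_n-p_0\|_2=O_p(n^{-\beta}).$$
No uniformity in $p_0$ is required. Rate $0$ means sup-norm consistency. By *rate-optimal* we mean rate $\tau/(2\tau+d)$.

Put $Q_n(\theta)=\chi_a(\tilde p_n,p(\theta))$. A *minimum distance estimator* is a $\Theta$-valued random variable $\hat\theta_n$ with
$$Q_n(\hat\theta_n)\le\inf_\Theta Q_n+o_p(1/n).\tag{1}$$
It may depend on further randomness, such as simulations. Measurable exact minimizers exist because $Q_n$ is continuous and $\Theta$ is compact. We call $\hat\theta_n$ *efficient* if $\sqrt n(\hat\theta_n-\theta_0)\to^dN(0,\Psi^{-1})$.

An auxiliary estimator is *universal* if its minimum distance estimators are efficient in every model satisfying P$(\tau,\varsigma)$.

**Theorem 1.** *Let $d\ge1$ and $\tau,\varsigma>0$.*

*a. For the Fisher metric $(a=-1)$, a universal auxiliary estimator exists if and only if $\tau+\varsigma>d/2$.*

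*b. Let $a\notin\{0,1\}$ and $0\le\beta\le\tau/(2\tau+d)$. A universal auxiliary estimator with rate $\beta$ exists if and only if*
$$(1-2\beta)(\tau+\varsigma)>d/2,\qquad\text{and either }a=-1\text{ or }\tau>d/4.$$
*For $\beta=\tau/(2\tau+d)$ the first inequality is equivalent to $\varsigma>d/2$.*

Necessity follows from the next result. Its counterexamples are fixed one-parameter models that do not change with $n$.

**Theorem 2.** *Let $\tilde p_n$ be an auxiliary estimator, and suppose that one of the following holds.*

1. *$a<0$ and $\omega:=(\tau+\varsigma)/d\le1/2$.*
2. *$\tilde p_n$ has rate $\beta\in[0,\tau/(2\tau+d)]$ and $\omega:=(1-2\beta)(\tau+\varsigma)/d\le1/2$.*
3. *$\tilde p_n$ has rate $0$, $a\neq-1$, and $\omega:=4\tau/(4\tau+d)\le1/2$.*

*Then for every $L>0$ there is a model satisfying P$(\tau,\varsigma)$, with $\Theta=[-1,1]$, $\theta_0=0$, $\Psi\ge10^{-3}$ and*
$$\tfrac14\le p(\theta,x)\le2,\qquad|\partial_\theta p(\theta,x)|\le1,\qquad|\partial^2_\theta p(\theta,x)|\le1,\tag{2}$$
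*in which every minimum distance estimator based on $\tilde p_n$ satisfies*
$$\limsup_{n\to\infty}\Pr\big(|\hat\theta_n-\theta_0|\ge Ln^{-\omega}\big)\ge1/10.$$
*If $\tau<2\varsigma$, the family $\{p(\theta):\theta\in\Theta\}$ can be chosen bounded in $\mathsf B_\tau$.*

Sufficiency follows from an expansion that also holds below the threshold.

**Theorem 3.** *Let $0<\beta\le\tau/(2\tau+d)$, and suppose that $a=-1$ or $\tau>d/4$. The auxiliary estimator of Section 4 has rate $\beta$. In every model satisfying P$(\tau,\varsigma)$, its minimum distance estimators satisfy*
$$\hat\theta_n-\theta_0=\Psi^{-1}P_n\Big(\frac{\nabla_\theta p(\theta_0)}{p_0}\Big)+O_p\big(n^{-(1-2\beta)(\tau+\varsigma)/d}\big)+o_p(n^{-1/2}).$$

When the exponent $(1-2\beta)(\tau+\varsigma)/d$ is at most $1/2$, Case 2 of Theorem 2 shows that no auxiliary estimator with rate $\beta$ improves it.

We next give the consequences for indirect inference. NP simulate $X_i(\theta)=\rho(V_i,\theta)$, $i\le k$, from $p(\theta)$. Their Assumption R(i) states that $\rho$ is Hölder continuous in $\theta$, uniformly in its first argument. Let $p_k(\theta)$ be their spline projection estimator computed from the simulated data, with spline order exceeding $\max(\tau,1)$ and dimension of order $k^{1/(2\tau+1)}$. An indirect inference estimator minimizes
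$$\mathcal Q_{n,k}(\theta)=\tfrac12\int(\tilde p_n-p_k(\theta))^2/\tilde p_n .$$

**Corollary 1.** *Let $d=1$ and $a=-1$.*

*a. For every $\tau\in(1/2,1)$, Theorem 2 and Part a1 of Theorem 1 in NP become false if $\varsigma>1/2$ in their Assumption P1(iv) is replaced by $\varsigma=1/2$.*

*b. Let $\tau>0$ and $\varsigma>1/2$, and let $\tilde p_n$ be the rate-optimal estimator of Theorem 3. Suppose that the model satisfies P$(\tau,\varsigma)$ and is bounded in $\mathsf B_\tau$, that R(i) holds, and that $k\ge n^\delta$ for some $\delta>2+1/\tau$. Then every measurable minimizer of $\mathcal Q_{n,k}$ is efficient.*

**Remark 1.** (i) If $d=1$ and $\tau=\varsigma$, the critical index for the Fisher metric is $1/4$. If $\tau=\varsigma=1$, a universal auxiliary estimator for this metric exists precisely in dimensions $d\le3$.

(ii) The lower bounds concern estimators satisfying (1). They make no claim about procedures that deliberately smooth the model as well as the data, as in Basu and Lindsay (1994). We have not tried to optimize the number of simulations in Corollary 1b.

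## 4 Dyadic Piecewise Polynomials and the Auxiliary Estimator

Let $\mathcal S_j(r)$ be the space of functions that are polynomials of total degree less than $r$ on each of the $2^{dj}$ dyadic cubes of side $2^{-j}$. Let $\pi_j^{(r)}$ be the orthogonal projection onto it. By Proposition 3 in the appendix,
$$\|f-\pi_j^{(r)}f\|_2\le C2^{-js}\|f\|_{s,2}\qquad(r>s).\tag{3}$$

Call a linear operator with values in $\mathcal S_j(r)$ *local* if it acts on each cube separately. A polynomial $f$ of degree less than $r$ satisfies $\sup_I|f|\le C|I|^{-1/2}\|f1_I\|_2$ on every cube $I$. Hence the sup-norm operator norm of a local operator is at most $C$ times its $L^2$ operator norm, with $C$ independent of $j$. In particular, $\pi_j^{(r)}f\to f$ uniformly for continuous $f$.

Under the assumptions of Theorem 3, choose $\kappa\in(0,2\beta]$. If $a\ne-1$, choose it so that also $(1-\kappa)\tau>d/4$. Fix integers $r>\max(\tau,\varsigma)$ and $M\ge2/\kappa$, and set
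$$j=\lfloor(1-2\beta)d^{-1}\log_2n\rfloor,\qquad J=\lfloor(1-\kappa)d^{-1}\log_2n\rfloor\ge j.$$
We abbreviate $\mathcal S=\mathcal S_j(r)$, $\pi=\pi_j^{(r)}$ and $\Pi=\pi_J^{(3r)}$.

For bounded $w$ define $G_w:\mathcal S\to\mathcal S$ by $G_wf=\pi(wf)$. This operator is self-adjoint and local. It is invertible if $w$ is bounded below by a positive constant. For $g\in L^\infty$ with positive essential infimum, put
$$\Phi(g)=G_{F(g)}^{-1}1.$$
Thus $\Phi(g)$ is the element of $\mathcal S$ determined by
$$\int\big(\Phi(g)F(g)-1\big)f=0\qquad\text{for all }f\in\mathcal S.\tag{4}$$
The map $\Phi$ is infinitely Fréchet differentiable on this open subset of $L^\infty$.

Form $M+1$ disjoint blocks of $n'=\lfloor n/(M+1)\rfloor$ observations each, with empirical measures $P^{(0)},\dots,P^{(M)}$. Define $\hat p_l\in\mathcal S_J(3r)$ by $\langle\hat p_l,f\rangle=P^{(l)}f$ for all $f\in\mathcal S_J(3r)$. Let $\hat\nu$ be the average of
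$$\hat\nu^{(0)}=\sum_{i=0}^M\frac1{i!}D^i\Phi(\hat p_0)[\hat p_1-\hat p_0,\dots,\hat p_i-\hat p_0]\tag{5}$$
over the $M+1$ cyclic relabelings of the blocks. The auxiliary estimator is
$$\tilde p_n=\hat\nu^{1/a}\Big/\int\hat\nu^{1/a}$$
if $n>M$ and all the $\hat p_l$ and $\hat\nu$ have positive infimum. Otherwise we set $\tilde p_n=1$.

The following proposition is proved in Section 6.

**Proposition 1.** *Under the assumptions of Theorem 3, let $p_0\in\mathcal D_\tau$. Then $\hat\nu$ is well defined with probability tending to one, $\|\hat\nu-p_0^a\|_\infty=o_p(1)$, and $\|\hat\nu-p_0^a\|_2=O_p(n^{-\beta})$. For every $h\in\mathsf B_\varsigma$,*
$$\int\big(\hat\nu F(p_0)-1\big)h=a(P_n-P)(h/p_0)+O(2^{-j(\tau+\varsigma)})+o_p(n^{-1/2}).\tag{6}$$

## 5 Proofs

### 5.1 Proof of Theorem 3

Proposition 1 gives $\int\hat\nu^{1/a}=1+O_p(n^{-\beta})$. Hence $\tilde p_n$ has rate $\beta$. Moreover, with probability tending to one, $\tilde p_n^a=c_n\hat\nu$ for a scalar $c_n\to_p1$.

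Since $p(\theta)^{1-a}$ is uniformly bounded, $Q_n(\theta)$ converges in probability, uniformly in $\theta$, to $\chi_a(p_0,p(\theta))$. This limit is continuous and, by Jensen's inequality, has the unique minimizer $\theta_0$. Therefore $\hat\theta_n$ is consistent.

On $B(\theta_0)$, dominated convergence gives
$$\nabla Q_n(\theta)=-\frac1a\int\tilde p_n^aF(p(\theta))\nabla_\theta p(\theta),$$
$$\nabla^2Q_n(\theta)=\int\tilde p_n^a\Big[p(\theta)^{-a-1}\nabla_\theta p(\theta)\nabla_\theta p(\theta)'-\frac1aF(p(\theta))\nabla^2_\theta p(\theta)\Big].$$
It also gives $\int\nabla_\theta p(\theta_0)=0$ and $\int\nabla^2_\theta p(\theta_0)=0$. The Hessian thus converges in probability, uniformly on the ball, to a continuous matrix function whose value at $\theta_0$ is $\Psi$.

Put $b_n=n^{-(1-2\beta)(\tau+\varsigma)/d}$ and $r_n=b_n+n^{-1/2}$. By (6),
$$\nabla Q_n(\theta_0)=-P_n\big(\nabla_\theta p(\theta_0)/p_0\big)+O_p(b_n)+o_p(n^{-1/2})=O_p(r_n).$$
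For every random sequence $v_n\to_p0$ we have
$$Q_n(\theta_0+v_n)-Q_n(\theta_0)=v_n'\nabla Q_n(\theta_0)+\tfrac12v_n'\Psi v_n+o_p(\|v_n\|^2).$$
Comparing $\hat\theta_n$ with $\theta_0$ in (1) gives $\hat\theta_n-\theta_0=O_p(r_n)$. Comparing it with $\theta_n^*=\theta_0-\Psi^{-1}\nabla Q_n(\theta_0)$ then gives $(\hat\theta_n-\theta_n^*)'\Psi(\hat\theta_n-\theta_n^*)=o_p(r_n^2)$. This proves the expansion. ∎

### 5.2 Preparations for the Lower Bounds

For an arbitrary auxiliary estimator put
$$Z_n=\int\tilde p_n^a,\qquad w_n=\tilde p_n^a/Z_n,\qquad T_n(p,h)=\int w_nF(p)h.$$
The function $w_n$ is a probability density that depends only on the data. In Case 1 of Theorem 2, Jensen's inequality gives $Z_n\ge1$. In Cases 2 and 3, sup-norm consistency gives $1/Z_n=O_p(1)$. By the next lemma it suffices to bound $|T_n|$ from below.

**Lemma 1.** *Consider a model with $\Theta=[-1,1]$ and $\theta_0=0$ that satisfies (2), and let $h=\partial_\theta p(0)$. Suppose that $1/Z_n=O_p(1)$ and $\liminf\sqrt n\,t_n>0$. Then every minimum distance estimator satisfies*
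$$\Pr\big(|T_n(p_0,h)|\ge t_n,\ |\hat\theta_n|<c_0t_n\big)\to0,$$
*where $c_0>0$ depends only on $a$.*

**Proof.** Let $q(\theta)=(Q_n(\theta)-Q_n(0))/Z_n$ and $\dot q=q'(0)=-T_n(p_0,h)/a$. Because $w_n$ is a probability density, (2) provides a constant $\Lambda=\Lambda(a)$ with
$$|\dot q|\le2\Lambda,\qquad|q(\theta)-\dot q\theta|\le\Lambda\theta^2.$$
Taking $\theta=-\dot q/(2\Lambda)$ shows that $\inf q\le-\dot q^2/(4\Lambda)$. On the other hand, $q(\theta)\ge-9\dot q^2/(64\Lambda)$ for $|\theta|\le|\dot q|/(8\Lambda)$. With $c_0=1/(8\Lambda|a|)$, the event in the lemma therefore implies
$$Q_n(\hat\theta_n)-\inf Q_n\ge7Z_nt_n^2/(64\Lambda a^2).$$
By (1), this has probability tending to zero. ∎

**Perturbations.** Let $j_m=m!$ and $N_m=2^{dj_m}$ for $m\ge2$. To the cubes $I=2^{-j_m}(l+[0,1]^d)\subset\Omega$, $l\in\mathbb Z^d$, we attach smooth functions $\psi_I$ with integral zero. We use two systems.

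*Overlapping bumps (Case 1).* Put $c_d=3^{-d}/2$. Take a smooth $\varphi$ with support in $(-1,2)^d$ such that $0\le\varphi\le c_d$ and $\varphi=c_d$ on $[0,1]^d$. For all $N_m$ cubes set $B_I(x)=\varphi(2^{j_m}x-l)$, $\bar B_I=\int B_I$ and $\psi_I=B_I-\bar B_I$. Then
$$\sum_IB_I\le\frac12,\qquad\bar B_I\le\frac1{2N_m}.\tag{7}$$

*Disjoint bumps (Cases 2 and 3).* Take a smooth $\varphi\ne0$ with support in $(0,1)^d$, $|\varphi|\le1$ and $\int\varphi=0$. Set $\psi_I(x)=\varphi(2^{j_m}x-l)$, using only the $N_m/4$ cubes contained in $\{x_1\le1/4\}$.

In either system let $u_m=\sum_I\sigma_I\psi_I$, where all coefficients at all levels are independent and uniform on $[-1,1]$. Then $\|u_m\|_\infty\le1$, and
$$\|\Delta_z^ru_m\|_\infty\le C_r\min\{1,(2^{j_m}|z|)^r\}$$
for every $r$. Summing geometric series gives, for all real sequences $(\alpha_m)$ and all $s>0$,
$$\Big\|\sum_m\alpha_mu_m\Big\|_{s,2}\le C_s\sup_m2^{sj_m}|\alpha_m|.\tag{8}$$
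When the right-hand side is finite, the series converges uniformly.

**The prior.** We draw the true density at random as
$$p=1+\sum_{m\ge m_0}\zeta_m\varepsilon_mu_m.$$

- In Cases 1 and 2 we take $\varepsilon_m=2^{-\tau j_m}$ and $\zeta_m=1$.
- In Case 3 we take $\varepsilon_m=A2^{-\tau j_m}$ with $A\ge1$. The $\zeta_m$ are then uniform on $\{0,1\}$, independent of each other and of the coefficients.

Choose $m_0$ with $\sum_{m\ge m_0}\varepsilon_m\le1/2$. By (8), every realization of $p$ belongs to $\mathcal D_\tau$, and its values lie in $[1/2,3/2]$. Until a realization is selected, $\Pr$ denotes the joint law of the prior variables and the data.

**Reduction to one level.** At level $m$ we shall use a sample size $n=n_m$ with $\log n_m$ of exact order $j_m$. We drop the index $m$ from $N,\varepsilon,u,\zeta$, write $\sigma$ for the coefficient vector of $u$, and put
$$g=1+\sum_{m_0\le l<m}\zeta_l\varepsilon_lu_l.$$
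Limits are taken as $m\to\infty$.

Since $j_{m+1}=(m+1)j_m$, the tail $\sum_{l>m}\varepsilon_l$ is both $o(1/n)$ and $o(\varepsilon^2)$. Replacing $p$ by $g+\zeta\varepsilon u$ as the sampling density therefore changes the joint law by $o(1)$ in total variation. The same replacement changes $T_n(p,h)$ by $o(\varepsilon^2)$, uniformly in the data and in $\|h\|_\infty\le1$.

Let $\Pr_1$, with expectation $E_1$, be the joint law when the data have density $g+\varepsilon u$. Let $\Pr_0$ be the joint law when they have density $g$. Let $\mathcal G$ be the $\sigma$-field generated by $g$ and the data. The following bounds are proved in Section 7.

**Proposition 2.** *There are an absolute constant $c_*\in(0,1]$ and a constant $c>0$, depending only on $d$ and $\varphi$, with the following properties.*

*a. If $W$ is a polynomial in $\sigma$ of degree at most two with $\mathcal G$-measurable coefficients, then*
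$$\Pr\nolimits_1\big(|W|\ge c_*|E_1(W|\mathcal G)|\ \big|\ \mathcal G\big)\ge3/4.$$

*b. For overlapping bumps and $n\le N$,*
$$E_1(u(x)|\mathcal G)\ge-\varepsilon n/N\qquad\text{for all }x\in\Omega.$$
*Moreover, $\inf_xE_1(u(x)^2|\mathcal G)\ge c$ with $\Pr_1$-probability tending to one.*

*c. For disjoint bumps, with $\Pr_1$-probability at least $9/10-o(1)$,*
$$\|E_1(u|\mathcal G)\|_2^2\le40n\varepsilon^2/N\qquad\text{and}\qquad E_1(\|u\|_2^2\,|\,\mathcal G)\ge c.$$

*d. For disjoint bumps and $n\varepsilon^2\le\sqrt N/10$, we have $|\Pr_1(\mathcal E)-\Pr_0(\mathcal E)|\le1/10$ for all $\mathcal E\in\mathcal G$.*

In what follows we put $h_0(x)=(1/2-x_1)/4$. This function has integral zero, $\|h_0\|_\infty=1/8$ and $\|h_0\|_2=1/(4\sqrt{12})$. It is at least $1/16$ on $\{x_1\le1/4\}$.

### 5.3 Proof of Cases 1 and 2 of Theorem 2

Set $\beta=0$ in Case 1. Take $n=\lfloor(N/K)^{1/(1-2\beta)}\rfloor$, where $K\ge1$ will be chosen below. The prior does not depend on $K$.

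**Step 1: The gradient in the direction $u$.** We show that, for suitable $K$ and $c>0$ and all large $m$,
$$\Pr\big(|T_n(p,u)|\ge c\varepsilon\big)\ge1/2.\tag{9}$$
Since $w_n$ is a probability density, Taylor's formula gives $T_n(g+\varepsilon u,u)=W+O(\varepsilon^2)$, with a deterministic bound on the remainder, where
$$W=\int w_nF(g)u+\varepsilon\int w_nF'(g)u^2.\tag{10}$$
By Proposition 2a and the reduction to one level, it suffices to show that $|E_1(W|\mathcal G)|\ge c\varepsilon$ with $\Pr_1$-probability at least $4/5-o(1)$.

*Case 1.* Here $a<0$, so $0<F(g)\le C$ and $F'(g)\ge c$. Integrating the pointwise bounds of Proposition 2b against the positive weight $w_n$ gives
$$E_1(W|\mathcal G)\ge\varepsilon(c-Cn/N)\ge\varepsilon(c-C/K)$$
with probability tending to one. A large $K$ gives the claim.

*Case 2.* We have $n^{1-2\beta}\le N/K$ and $(1-2\beta)\tau/d\ge\beta$. Hence $\|p-g\|_\infty\le2\varepsilon\le2n^{-\beta}$ for large $m$.

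The estimator has rate $\beta$ at every realization of $p$. By Fatou's lemma and dominated convergence, the relations $\|\tilde p_n-p\|_\infty=o_p(1)$ and $\|\tilde p_n-p\|_2=O_p(n^{-\beta})$ also hold under $\Pr$, along the full sequence of sample sizes. There is thus a constant $R$, independent of $K$, for which the event
$$\mathcal E=\big\{\tfrac14\le\tilde p_n\le2\text{ a.e.},\ \|\tilde p_n-g\|_2\le Rn^{-\beta}\big\}\in\mathcal G$$
has $\Pr_1$-probability at least $9/10-o(1)$.

Because $\int u=0$, the first term of (10) equals $Z_n^{-1}\int\big((\tilde p_n/g)^a-1\big)u$. On $\mathcal E$, its conditional mean is therefore at most $CRn^{-\beta}\|E_1(u|\mathcal G)\|_2$ in absolute value. Also on $\mathcal E$, the function $w_nF'(g)$ has constant sign and absolute value at least $c$. Proposition 2c now gives, with probability at least $4/5-o(1)$,
$$|E_1(W|\mathcal G)|\ge c\varepsilon-CRn^{-\beta}\varepsilon\sqrt{n/N}\ge\varepsilon\big(c-CR/\sqrt K\big).$$
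A large $K$ again gives the claim, and (9) follows.

**Step 2: The model.** Keep $K$ fixed and let $A\ge1$. Put $\eta_m=A2^{-\varsigma j_m}$. Let $\lambda_m=2^{-(\tau-\varsigma)j_m}$ if $\varsigma<\tau<2\varsigma$, and $\lambda_m=1$ otherwise. In both cases we can choose $m_1\ge m_0$ with $\sum_{m\ge m_1}\eta_m/\lambda_m\le1/32$.

Let $s_m$ be independent symmetric signs, independent of $p$, its coefficients and the data. Define
$$p(\theta)=p+\theta h_0+\sum_{m\ge m_1}s_m\eta_m\lambda_m\sin(\theta/\lambda_m)\,u_m,\qquad|\theta|\le1.$$
Every realization is a family of probability densities that is twice continuously differentiable in $\theta$. It satisfies (2) and $\|\partial_\theta p(\theta)-h_0\|_\infty\le1/32$.

Since $\|h_0\|_2>1/32$, the map $\theta\mapsto\int h_0p(\theta)$ is strictly increasing. The parameter is therefore identified. Moreover,
$$\Psi\ge\tfrac23\big(\|h_0\|_2-1/32\big)^2\ge10^{-3}.$$
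By (8), the derivative
$$h=\partial_\theta p(0)=h_0+\sum_{m\ge m_1}s_m\eta_mu_m$$
belongs to $\mathsf B_\varsigma$. Thus P$(\tau,\varsigma)$ holds. If $\tau<2\varsigma$, then $\eta_m\lambda_m\le A2^{-\tau j_m}$, and (8) shows that the family is bounded in $\mathsf B_\tau$.

**Step 3: Choice of a realization.** The quantity $T_n(p,h)$ is the sum of $s_m\eta_mT_n(p,u_m)$ and a term that does not involve $s_m$. For at least one of the two values of $s_m$, its absolute value is at least $\eta_m|T_n(p,u_m)|$. Furthermore, for large $m$,
$$\eta_m\varepsilon_m=AN_m^{-(\tau+\varsigma)/d}\ge A(2K)^{-(\tau+\varsigma)/d}n_m^{-\omega}.$$
Hence (9) gives, for all large $m$,
$$\Pr\big(|T_{n_m}(p,h)|\ge c_1An_m^{-\omega}\big)\ge1/4,$$
where $c_1>0$ does not depend on $A$.

Let $Y_m$ be the conditional probability of this event given all prior variables and signs. By Fatou's lemma, $E\limsup Y_m\ge1/4$. Some realization therefore has $\limsup Y_m\ge1/4$. Fix it, and apply Lemma 1 with $t_n=c_1An^{-\omega}$. This is permitted because $\omega\le1/2$. The conclusion follows if $A$ was chosen with $c_0c_1A\ge L$. ∎

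### 5.4 Proof of Case 3 of Theorem 2

Use the model $p(\theta)=p+\theta h_0$, $|\theta|\le1$. For every realization of $p$ it satisfies P$(\tau,\varsigma)$, (2) and $\Psi\ge10^{-3}$, and it is bounded in $\mathsf B_\tau$.

Take $n=\lfloor\sqrt N/(10\varepsilon^2)\rfloor$. The condition $\omega\le1/2$ means $\tau\le d/4$. Since $\varepsilon=AN^{-\tau/d}$, for large $m$ we have
$$\frac nN\le\frac1{10A^2},\qquad\varepsilon^2\ge A^2(20A^2n)^{-\omega}\ge\frac{A}{\sqrt{20}}\,n^{-\omega}.\tag{11}$$

The variable $T^0=T_n(g,h_0)$ is $\mathcal G$-measurable. Taylor's formula gives $T_n(g+\varepsilon u,h_0)=W+O(\varepsilon^3)$, where
$$W=T^0+\varepsilon\int w_nF'(g)h_0u+\frac{\varepsilon^2}2\int w_nF''(g)h_0u^2.$$

The event $\{1/4\le\tilde p_n\le2\text{ a.e.}\}$ has $\Pr$-probability tending to one, by consistency and dominated convergence. Since $\Pr(\zeta=1)=1/2$, the same holds under $\Pr_1$. On this event $|w_nF'(g)h_0|\le C$. Also, since $a\ne-1$, the function $w_nF''(g)h_0$ has constant sign and absolute value at least $c$ on $\{x_1\le1/4\}$, which contains the support of $u$.

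Proposition 2c and (11) now give, with $\Pr_1$-probability at least $9/10-o(1)$,
$$|E_1(W|\mathcal G)-T^0|\ge\varepsilon^2(c-C/A)\ge2c_2\varepsilon^2.$$
The last inequality holds for all large $A$, with $c_2>0$ independent of $A$. There are two possibilities.

- If $\Pr_1(|T^0|\ge c_2\varepsilon^2)\ge2/5$, then Proposition 2d gives $\Pr_0(|T^0|\ge c_2\varepsilon^2)\ge3/10$.
- Otherwise $\Pr_1(|E_1(W|\mathcal G)|\ge c_2\varepsilon^2)\ge1/2-o(1)$. Proposition 2a then gives $\Pr_1(|W|\ge c_*c_2\varepsilon^2)\ge3/8-o(1)$.

Each value of $\zeta$ has probability $1/2$. In either case, therefore,
$$\Pr\big(|T_n(p,h_0)|\ge c_*c_2\varepsilon^2/2\big)\ge3/20-o(1).$$
Select a realization by Fatou's lemma, as in Step 3 above. The second bound in (11) and Lemma 1 give the conclusion, provided that $A$ was chosen large enough in terms of $L$. ∎

### 5.5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** If $\Psi\ge10^{-3}$ and $\omega\le1/2$, an efficient estimator satisfies
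$$\limsup_n\Pr\big(|\hat\theta_n-\theta_0|\ge Ln^{-\omega}\big)\le10^3/L^2.$$
For $L>100$ this contradicts the conclusion of Theorem 2. Case 1 thus gives necessity in Part a, and Cases 2 and 3 give necessity in Part b.

For $\beta>0$, sufficiency in Part b follows from Theorem 3 and the central limit theorem. For $\beta=0$, and for Part a, apply Theorem 3 with a positive $\beta$ so small that $(1-2\beta)(\tau+\varsigma)>d/2$. ∎

**Proof of Corollary 1.** a. The spline estimator of NP integrates to one. Replace it by $1$ when it is not strictly positive. By their Lemma 3 and Corollary 2, this happens with vanishing probability, and the resulting auxiliary estimator has rate $\tau/(2\tau+1)$.

Apply Case 2 of Theorem 2 with $\varsigma=1/2$ and $L=101$. Here $\omega=1/2$ and $\tau<2\varsigma$. The model obtained satisfies their Assumptions P1(i)–(iii), and P1(iv) with $\varsigma=1/2$. No minimum distance estimator is efficient in it.

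By (2), the quantile function of $p(\theta)$ is Lipschitz in $\theta$ with constant $4$. It thus provides a simulation mechanism satisfying R(i). Proposition 5 of NP, which does not use P1(iv), gives $\sup_\Theta|\mathcal Q_{n,k}-Q_n|=O_p(k^{-1/2})$. Under their condition $k/n^2\to\infty$, their indirect inference estimator therefore satisfies (1) and is not efficient.

b. Lemmas 3b and 5a of NP give
$$\sup_\Theta\|p_k(\theta)-p(\theta)\|_2=O_p\big(k^{-\tau/(2\tau+1)}\sqrt{\log k}\big)=o_p(1/n).$$
These lemmas need R(i) and boundedness of the model in sup-norm and in $\|\cdot\|_{\tau,2}$, but not $\tau>1/2$. Since $\tilde p_n$ and $1/\tilde p_n$ are bounded in probability in sup-norm, $\sup_\Theta|\mathcal Q_{n,k}-Q_n|=o_p(1/n)$. Hence (1) holds and Theorem 3 applies. ∎

## 6 Stochastic Expansion of the Auxiliary Estimator

We first bound the derivatives of $\Phi$ uniformly in the resolution level.

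**Lemma 2.** *Let $\mathcal U=\{g\in L^\infty:c'\le g\le C'\}$ with $0<c'<C'<\infty$, and let $i\ge1$. There is a constant $C$, independent of $j$, such that for $g\in\mathcal U$ and $1\le l\le i$,*
$$\|D^i\Phi(g)[z_1,\dots,z_i]\|_\infty\le C\prod_{q=1}^i\|z_q\|_\infty,$$
$$\|D^i\Phi(g)[z_1,\dots,z_i]\|_2\le C\|z_l\|_2\prod_{q\ne l}\|z_q\|_\infty.$$

**Proof.** Write $G=G_{F(g)}$. Since $\langle Gf,f\rangle\ge c\|f\|_2^2$, the inverse $G^{-1}$ is uniformly bounded in $L^2$. By locality it is also uniformly bounded in sup-norm. For $f\in\mathcal S$,
$$\|G_wf\|_\infty\le C\|w\|_\infty\|f\|_\infty,\qquad\|G_wf\|_2\le\min\{\|w\|_\infty\|f\|_2,\ \|w\|_2\|f\|_\infty\}.$$

The derivative of $G^{-1}$ in direction $z$ is $-G^{-1}G_{F'(g)z}G^{-1}$. By induction, $D^i\Phi(g)[z_1,\dots,z_i]$ is a sum of terms
$$\pm G^{-1}G_{w_1}G^{-1}\cdots G_{w_t}G^{-1}1,\qquad w_s=F^{(|A_s|)}(g)\prod_{q\in A_s}z_q,$$
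where $(A_1,\dots,A_t)$ runs through the ordered partitions of $\{1,\dots,i\}$. The first bound follows.

For the second bound, consider the factor $G_{w_s}$ with $l\in A_s$. Bound the function to its right in sup-norm, use $\|G_{w_s}f\|_2\le\|w_s\|_2\|f\|_\infty$, and bound the operators to its left in $L^2$. ∎

**Proof of Proposition 1.** Write $p=p_0$, $\bar p=\Pi p$ and $\bar\nu=\Phi(\bar p)$. We have $\|\bar p-p\|_\infty\to0$ and $\|\bar p-p\|_2=O(2^{-J\tau})$. By Proposition 3 in the appendix, $p^a$ and $F'(p)$ belong to $\mathsf B_\tau$.

**Step 1: The deterministic part.** For a weight $w$ between two fixed positive constants, let $\pi_wf=G_w^{-1}\pi(wf)$. This is the orthogonal projection onto $\mathcal S$ in $L^2(w\,dx)$. It is local, uniformly bounded, and equal to the identity on $\mathcal S$. Hence $\|\pi_wf-f\|\le C\|\pi f-f\|$ both in $L^2$ and in sup-norm.

Since $\bar\nu=\pi_{F(\bar p)}(\bar p^a)$, it follows that
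$$\|\bar\nu-p^a\|_\infty\to0,\qquad\|\bar\nu-p^a\|_2=O(2^{-j\tau})=O(n^{-\beta}).\tag{12}$$

Let $f=\pi_{F(p)}h$. Then $\|f\|_\infty=O(1)$ and $\|h-f\|_2=O(2^{-j\varsigma})$. Using (4) with $g=\bar p$, we obtain
$$\int(\bar\nu F(p)-1)h=\int(\bar\nu-p^a)F(p)(h-f)+\int\bar\nu f\,\big(F(p)-F(\bar p)\big).$$
The first term is $O(2^{-j(\tau+\varsigma)})$ by the Cauchy–Schwarz inequality.

If $a=-1$, the second term vanishes, because $\bar\nu f\in\mathcal S_J(3r)$ and $p-\bar p$ is orthogonal to this space. If $a\ne-1$, write
$$F(p)-F(\bar p)=F'(p)(p-\bar p)+O\big((p-\bar p)^2\big).$$
As $\bar\nu f\,\pi_J^{(r)}F'(p)$ also belongs to $\mathcal S_J(3r)$, the second term is bounded in absolute value by
$$C\|F'(p)-\pi_J^{(r)}F'(p)\|_2\,\|p-\bar p\|_2+C\|p-\bar p\|_2^2=O(2^{-2J\tau}).$$
This is $o(n^{-1/2})$ by the choice of $\kappa$. In both cases,
$$\int(\bar\nu F(p)-1)h=O(2^{-j(\tau+\varsigma)})+o(n^{-1/2}).\tag{13}$$

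**Step 2: Bounds for the noise.** Put $\xi_l=\hat p_l-\bar p$ and $\gamma=n^{-\kappa/3}$. Take an orthonormal basis $(e_q)$ of $\mathcal S_J(3r)$ whose elements are supported on single cubes. Then
$$\|\xi_l\|_\infty\le C\max_q\big|(P^{(l)}-P)(2^{dJ/2}e_q)\big|.$$
The functions $2^{dJ/2}e_q$ have sup-norm and variance at most $C2^{dJ}$. Bernstein's inequality gives
$$\Pr\big(\max_l\|\xi_l\|_\infty>\gamma\big)\le Cn\exp(-cn^{\kappa/3})\to0.\tag{14}$$
Outside this event, and for large $n$, the functions $\bar p$ and $\hat p_l$ lie in a fixed set $\mathcal U$ as in Lemma 2.

Let $H:\mathcal S_J(3r)\to\mathcal S$ be a deterministic linear operator with $L^2$ operator norm $\|H\|$. For $v\in L^2$ we have $\langle H\xi_l,v\rangle=(P^{(l)}-P)(H^*\pi v)$. Therefore
$$E\langle H\xi_l,v\rangle^2\le C\|H\|^2\|v\|_2^2/n,\qquad E\|H\xi_l\|_2^2\le C\|H\|^2n^{-2\beta}.\tag{15}$$
The second bound is obtained by summing the first over an orthonormal basis of $\mathcal S$, whose dimension is $O(n^{1-2\beta})$.

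**Step 3: Linearization.** Put $\delta_l=\hat p_l-\hat p_0$ and $\bar\delta=\bar p-\hat p_0$, so that $\delta_l-\bar\delta=\xi_l$. By multilinearity,
$$\begin{aligned}D^i\Phi(\hat p_0)[\delta_1,\dots,\delta_i]={}&D^i\Phi(\hat p_0)[\bar\delta,\dots,\bar\delta]\\&+\sum_{l=1}^iD^i\Phi(\hat p_0)[\delta_1,\dots,\delta_{l-1},\xi_l,\bar\delta,\dots,\bar\delta].\end{aligned}$$
Insert this in (5). The terms containing only $\bar\delta$ form the Taylor polynomial for $\Phi(\bar p)$ at $\hat p_0$. Outside the event in (14), Lemma 2 bounds the Taylor remainder in sup-norm by $C\gamma^{M+1}\le Cn^{-2/3}$. Thus
$$\hat\nu^{(0)}=\bar\nu+D\Phi(\bar p)\xi_1+\sum_{l=1}^MH_l\xi_l+O(n^{-2/3})\tag{16}$$
uniformly on $\Omega$, where
$$H_lz=\sum_{i=l}^M\frac1{i!}D^i\Phi(\hat p_0)[\delta_1,\dots,\delta_{l-1},z,\bar\delta,\dots,\bar\delta]-1_{\{l=1\}}D\Phi(\bar p)z.$$

Define $H_l=0$ instead if $\max_{q<l}\|\xi_q\|_\infty>\gamma$. Then $H_l$ depends only on the blocks $0,\dots,l-1$, and is independent of $\xi_l$.

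By Lemma 2, the operator norms of $H_l$ in $L^2$ and in sup-norm are at most $C\gamma$. Indeed, every term with $i\ge2$ has an argument of sup-norm at most $2\gamma$ besides $z$. The remaining term $D\Phi(\hat p_0)-D\Phi(\bar p)$ is an integral of second derivatives with argument $\xi_0$.

Apply (15) conditionally on the earlier blocks, and average (16) over the cyclic relabelings. This gives $\|\hat\nu-\bar\nu\|_\infty=O_p(\gamma)$ and $\|\hat\nu-\bar\nu\|_2=O_p(n^{-\beta})$. Together with (12), these are the two norm bounds in the proposition. With $\bar\xi=(M+1)^{-1}\sum_{l=0}^M\xi_l$, we also obtain
$$\langle\hat\nu-\bar\nu,F(p)h\rangle=\langle D\Phi(\bar p)\bar\xi,F(p)h\rangle+o_p(n^{-1/2}).\tag{17}$$

**Step 4: The linear term.** We have $D\Phi(\bar p)z=-G_{F(\bar p)}^{-1}\pi\big(F'(\bar p)\bar\nu z\big)$. By self-adjointness, the leading term in (17) equals $\langle\bar\xi,\Pi f_n\rangle$, where
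$$f_n=-F'(\bar p)\,\bar\nu\,\pi_{F(\bar p)}\big(F(p)h/F(\bar p)\big).$$
By Step 1, $f_n$ converges uniformly to $-F'(p)p^ah=ah/p$. Hence $\Pi f_n\to ah/p$ in $L^2$, and Chebyshev's inequality gives
$$\langle\bar\xi,\Pi f_n\rangle=a(P_n-P)(h/p)+o_p(n^{-1/2}).$$
The at most $M$ unused observations contribute only $O(1/n)$ here. Combining this with (13) and (17) proves (6). ∎

## 7 Posterior Bounds for Random Perturbations

We use the case of degree two of Theorem 8 in Carbery and Wright (2001). There is an absolute constant $C$ such that, for every log-concave probability measure $\mu$ on a Euclidean space and every polynomial $W$ of degree at most two with $\int|W|\,d\mu>0$,
$$\mu\Big(|W|\le t\int|W|\,d\mu\Big)\le C\sqrt t\qquad(t>0).\tag{18}$$

**Proof of Proposition 2.** a. Given $\mathcal G$, the vector $\sigma$ has a density on a cube proportional to
$$\prod_{i=1}^n\Big(g(X_i)+\varepsilon\sum_I\sigma_I\psi_I(X_i)\Big).$$
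Each factor is positive and affine in $\sigma$, so this density is log-concave. Apply (18) with a small absolute $t$, and use $E_1(|W|\,|\,\mathcal G)\ge|E_1(W|\mathcal G)|$. The case $W=0$ is trivial.

b. Put $U_I=\sum_iB_I(X_i)$. Given $\mathcal G$ and all other coefficients, $\sigma_I$ has a density proportional to $e^{\ell(t)}$ on $[-1,1]$, where
$$\ell'(t)=\varepsilon\sum_{i=1}^n\frac{B_I(X_i)-\bar B_I}{(g+\varepsilon u)(X_i)}\bigg|_{\sigma_I=t}.$$
The denominators are at least $1/2$, and $B_I\ge0$. By (7),
$$-\varepsilon n/N\le\ell'(t)\le2\varepsilon U_I.\tag{19}$$

If we also condition on $|\sigma_I|=t$, the mean of $\sigma_I$ is $t\tanh\big((\ell(t)-\ell(-t))/2\big)$. Hence $\mu_I=E_1(\sigma_I|\mathcal G)$ lies in $[-\varepsilon n/N,\,2\varepsilon U_I]$. Since $\sum_IU_I\le n/2$, (7) gives
$$E_1(u(x)|\mathcal G)=\sum_I\mu_IB_I(x)-\sum_I\mu_I\bar B_I\ge-\frac{\varepsilon n}{2N}-\frac{\varepsilon n}{2N}.$$
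This is the first claim.

For the second claim, note that the sampling density is at most $3/2$ and that $n\le N$. Therefore
$$E_1e^{U_I}\le\exp\big(\tfrac32(e-1)n\bar B_I\big)\le e^2.$$
Since $\varepsilon=N^{-\tau/d}$, it follows that
$$\Pr\nolimits_1\big(\max_IU_I>1/\varepsilon\big)\le Ne^{2-1/\varepsilon}\to0.$$
On the complementary event, (19) gives $|\ell'|\le2$ for every $I$ and all values of the other coefficients. The conditional density of $\sigma_I$ is then at least $e^{-4}/2$, so its conditional variance is at least $e^{-4}/3$. For $x\in I$ and large $m$ we have $\psi_I(x)\ge c_d/2$. Hence $E_1(u(x)^2|\mathcal G)\ge c_d^2e^{-4}/12$.

c. Let $\mu=E_1(\sigma|\mathcal G)$, and let $\mathcal K$ be the Kullback–Leibler divergence of the conditional law of $\sigma$ from its prior. Under the prior, $Ee^{v'\sigma}\le e^{\|v\|^2/2}$ for every vector $v$. The variational inequality for relative entropy gives $\mathcal K\ge v'\mu-\|v\|^2/2$. Taking $v=\mu$ yields $\|\mu\|^2\le2\mathcal K$.

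Now $E_1\mathcal K$ is the mutual information between $\sigma$ and the data, given $g$. It is at most the average divergence of the law of the data from the reference law with density $g$. Thus
$$E_1\mathcal K\le nE_1\int(g+\varepsilon u)\log\frac{g+\varepsilon u}g\le n\varepsilon^2E_1\int\frac{u^2}g\le2n\varepsilon^2.$$
Because the bumps are disjoint, $\|E_1(u|\mathcal G)\|_2^2\le\|\mu\|^2/N$. The expectation of this quantity is at most $4n\varepsilon^2/N$. Markov's inequality gives the first bound with probability at least $9/10$.

The second bound holds with probability tending to one, because $\|u\|_2^2=\|\varphi\|_2^2N^{-1}\sum_I\sigma_I^2$ converges in mean to $\|\varphi\|_2^2/12$.

d. Fix $g$, and put $\gamma_I=\int\psi_I^2/g\le2/N$. Let $\sigma'$ be an independent copy of $\sigma$. The chi-square divergence $\mathcal X$ of the law of the data under $\Pr_1$ from their law under $\Pr_0$ satisfies
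$$1+\mathcal X=E\Big(1+\varepsilon^2\sum_I\gamma_I\sigma_I\sigma_I'\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}2\sum_I\gamma_I^2\Big)\le e^{2n^2\varepsilon^4/N}\le e^{1/50}.$$
The total variation distance is at most $\sqrt{\mathcal X}/2<1/10$. Averaging over $g$ completes the proof. ∎

## Appendix: Two Properties of Besov Spaces

**Proposition 3.** *Inequality (3) holds for all $f\in\mathsf B_s$. If $p\in\mathcal D_\tau$, then $p^t\in\mathsf B_\tau$ for every real $t$.*

**Proof.** Both facts are standard consequences of published results. It suffices to prove (3) for $r=\lfloor s\rfloor+1$. Let $|g|_{r,2}$ be the seminorm of the Sobolev space $W_2^r(\Omega)$. By Johnen and Scherer (1977), for $0<t\le1$,
$$\inf_g\big\{\|f-g\|_2+t^r|g|_{r,2}\big\}\quad\text{and}\quad\sup_{|z|\le t}\|\Delta^r_zf\|_2$$
are bounded by constant multiples of each other. The Bramble–Hilbert lemma gives $\|g-\pi_j^{(r)}g\|_2\le C2^{-jr}|g|_{r,2}$. Taking $t=2^{-j}$ proves (3).

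The same equivalence identifies $\|\cdot\|_{s,2}$ with the norm of the real interpolation space $(L^2(\Omega),W_2^r(\Omega))_{s/r,\infty}$. The extension operator of Stein (1970, Chapter VI, Theorem 5) is bounded simultaneously on $L^\infty$, $L^2$ and $W_2^r$. Hence $p$ extends to an element of $B^\tau_{2,\infty}(\mathbb R^d)\cap L^\infty(\mathbb R^d)$.

For $\tau>0$, this space is stable under composition with any smooth function that vanishes at zero (Bahouri, Chemin and Danchin (2011), Theorem 2.87). Choose such a function that equals $y\mapsto y^t$ on the range of $p$, and restrict the composition to $\Omega$. ∎
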